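# The Price of Geostrophic Balance for Local Predictors of Ocean Currents

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that infer subsurface currents from surface currents can be trained with a penalty on horizontal divergence. For an unrestricted predictor and a nondivergent target, this penalty costs nothing. We determine its cost, in population risk, for arbitrary nonlinear predictors with a finite receptive field, on a staggered square grid wider than that field. Every such predictor that preserves nondivergence acts on nondivergent inputs as a constant multiple of the input plus the flow of a local stream function. When the input contains white Gaussian noise, error and divergence obey an information inequality whose constants are sharp for every window size. Our main result concerns a nondivergent flow that has, jointly with the covariates, a continuous positive density, and is observed with an independent Gaussian perturbation of size $\sigma$. If $\sigma\to0$ and the penalty weight $\lambda\to\infty$ with $\lambda\sigma^2$ convergent, the penalty acts exactly as a ridge penalty on the one constant above. The flow need not be Gaussian or stationary. For stationary Gaussian stream functions with short-range covariances and white noise, in the further limit of a large grid and then a large window, the cost is inversely proportional to the torsional rigidity of the window, and the shrinkage factor does not tend to one.

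**Keywords:** convolutional networks, divergence penalty, geostrophic balance, physics-guided modeling, receptive field.

## 1 Introduction

Geostrophic currents have no horizontal divergence, and it is natural to require the same of their reconstruction. Su et al. (2026) estimated the interior currents of a Kuroshio Extension eddy from its surface currents and temperatures with a convolutional neural network (CNN). In a sensitivity analysis they added the squared divergence of the output to the training loss. The divergence fell, but the error rose and the vorticity weakened. Margenberg et al. (2020) met a similar difficulty with a patchwise network for the Navier–Stokes equations, whose output tended to zero under a large divergence penalty.

These findings call for an explanation. Among all measurable predictors, a divergence penalty leaves the vorticity of the optimal prediction unchanged. If the target is nondivergent, it leaves the entire prediction unchanged. The network of Su et al. (2026), however, sees only $7\times7$ pixels, about a third of the width of the eddy. We ask what a divergence penalty does to a predictor whose only restriction is that it is local.

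Incompressibility has been imposed through residual penalties (Raissi et al., 2019), potentials (Richter-Powell et al., 2022; Mohan et al., 2023) and spectral projections (Li et al., 2026; Groom and Oliveira, 2026). The last two methods use a global transform. Kim (2026) showed that exact projection cannot increase the error for a target that satisfies the constraint, and studied the harm done by approximate projections that distort the target. Groom and Oliveira (2026) analyzed constraints that cease to hold after coarse-graining. The cost that we study is present even when the constraint is exactly true, the training distribution is known and the optimization is perfect.

A conflict between locality and nondivergence is familiar in linear settings. Covariance localization disturbs balance in ensemble filters (Kepert, 2009), and there is an obstruction to well-localized orthonormal bases of divergence-free wavelets (Lemarié-Rieusset, 1994). For nonlinear local functions on a lattice, closed forms have been classified in gauge theory (Lüscher, 1999) and in the theory of interacting particles (Varadhan, 1993; Bannai and Sasada, 2021). Our structure theorem is an elementary relative of those classifications, and our constant $A$ below is modeled on Varadhan's variational formula for a diffusion coefficient. We are not aware of an earlier risk lower bound, or an exact trade-off, for local predictors under a divergence penalty.

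This study makes two main contributions. First, we prove a trade-off between error and divergence that holds at every positive level of white Gaussian input noise, with sharp constants (Theorem 2). Second, for flows with a continuous positive density and a small Gaussian perturbation, we solve the penalized problem over all local predictors (Theorem 3). Locality and balance single out one scalar gain $\theta$ (Theorem 1), and the optimization reduces to

$$\min_\theta\ \{A(\theta-\theta_0)^2+\mu B\theta^2\},\qquad \mu=\lim\lambda\sigma^2 .$$

The penalty therefore removes divergence by shrinking a nondivergent component of the prediction. We evaluate $A$, $B$ and $\theta_0$ asymptotically for stationary Gaussian flows with short-range dependence (Theorem 4).

Section 2 sets out the model. Section 3 describes the local predictors that preserve balance, Section 4 gives the information bound, and Section 5 derives the exact effect of the penalty. Section 6 discusses implications and limitations. All proofs are in the Supplementary Material (SM) at the end of the paper.

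## 2 Scientific problem, physical model and predictors

### 2.1 Geostrophic model on the grid

Let $\mathcal D=\{0,\dots,n-1\}^2$, with unit vectors $\iota_1,\iota_2$. A *field* $X$ assigns a number $X_e=X_j(x)$ to each edge $e=(x,x+\iota_j)$ of $\mathcal D$. We store a velocity $(u,v)$ as the field $(v,-u)$, which is the staggered arrangement of Arakawa and Lamb (1977). Cells are indexed by their lower left corners. The gradient of a function $\Psi$ on sites, and the divergence of a field in a cell $f$, are

$$(\nabla\Psi)_j(x)=\Psi(x+\iota_j)-\Psi(x),\qquad (\delta X)(f)=X_1(f+\iota_2)-X_1(f)-X_2(f+\iota_1)+X_2(f).$$

Thus $\delta X$ discretizes $\partial_xu+\partial_yv$, which is how we read the penalty of Su et al. (2026). The vorticity at interior sites is $-\nabla^*X$, where $*$ denotes the adjoint. All norms and inner products are sums over the grid.

We call $X$ *balanced* if $\delta X=0$, and write $\mathcal B$ for the space of balanced fields. On a rectangle, a field is balanced if and only if it is the gradient of a stream function. Hence a field that is balanced on a subrectangle agrees there with a member of $\mathcal B$: extend its stream function by zero.

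The input consists of covariates $Z(x)\in\mathbb R^q$, such as surface temperature, and a surface current

$$X=\omega+\sigma\xi,\qquad\sigma>0. \tag{2.1}$$

Here $\omega$ is the geostrophic current, and $\xi$ is a centered Gaussian field that represents ageostrophic motion and measurement error. The target $Y$ is the current at a given depth. Throughout, $\mathbb E\|\omega\|^2$ and $\mathbb E\|Y\|^2$ are finite.

### 2.2 Local predictors and their risk

Fix an integer $R\ge0$, put $N=2R+1$, and assume $n>N$. Let $Q(x)=(x+[-R,R]^2)\cap\mathcal D$. The window of an edge $e=(x,x')$ is the rectangle $W(e)=Q(x)\cup Q(x')$. The *data in a rectangle* are the input values on its edges and the covariates at its sites.

A predictor $\Phi(X,Z)$ is *$R$-local* if each $\Phi_e$ is a Borel function of the data in $W(e)$. A *local potential* is a family $\varphi=(\varphi_x)$ in which each $\varphi_x$ is a Borel function of the data in $Q(x)$. The functions may differ from place to place. A trained CNN with a $7\times7$ receptive field and zero padding is $4$-local, whatever its width and activations.

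A cell is *deep* if it lies in the window of no boundary edge. The deep cells are $\{R,\dots,n-2-R\}^2$, and their number is $m=(n-N)^2$.

For predictors with square-integrable output, define

$$\mathrm{MSE}(\Phi)=\mathbb E\|Y-\Phi(X,Z)\|^2,\qquad \mathrm{DIV}(\Phi)=\mathbb E\|\delta\Phi(X,Z)\|^2 .$$

The optimal penalized risk is

$$J(\sigma,\lambda)=\inf_{\Phi\ R\text{-local}}\{\mathrm{MSE}(\Phi)+\lambda\,\mathrm{DIV}(\Phi)\}, \tag{2.2}$$

where $\lambda=\infty$ means the constraint $\mathrm{DIV}(\Phi)=0$.

Without locality, the minimizer is $(I+\lambda\delta^*\delta)^{-1}\mathbb E(Y\mid X,Z)$. Since $\nabla^*\delta^*=0$, its vorticity does not depend on $\lambda$. If $Y$ is balanced, the minimizer equals $\mathbb E(Y\mid X,Z)$. For local predictors we address three questions.

- **Q1.** Which local predictors respect geostrophic balance?
- **Q2.** How much accuracy must be given up to reach a given level of divergence?
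- **Q3.** What does the optimal penalized predictor look like, and does a wider window restore it?

## 3 Local predictors that preserve balance

We say that $\Phi$ *preserves balance* if $\Phi(\omega,Z)\in\mathcal B$ for all $\omega\in\mathcal B$ and all $Z$.

**Theorem 1.** *Let $\Phi$ be $R$-local and $n>N$.*

*(a) The predictor $\Phi$ preserves balance if and only if there are a constant $\theta$ and a local potential $\varphi$ such that*

$$\Phi(\omega,Z)=\theta\,\omega+\nabla\varphi(\omega,Z)\quad\text{for all }\omega\in\mathcal B\text{ and all }Z. \tag{3.1}$$

*The constant $\theta$ is unique. The same statements hold with "all" replaced throughout by "Lebesgue almost all" on $\mathcal B\times\mathbb R^{qn^2}$.*

*(b) If $\Phi$ preserves balance, and $X$ is any field whose divergence vanishes outside the deep cells, then*

$$\sum_f(\delta\Phi(X,Z))(f)=\theta\sum_f(\delta X)(f). \tag{3.2}$$

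*In particular, $\theta=0$ if the output of $\Phi$ is balanced for every input.*

We call $\theta$ the *gain*. It cannot depend on position, temperature or the strength of the flow. For $\omega=\nabla\Psi$, the predicted transport across any section joining sites $a$ and $b$ is

$$\theta\{\Psi(b)-\Psi(a)\}+\varphi_b-\varphi_a .$$

The current through the middle of a long section thus enters only through $\theta$. By (3.2), the same number is the fraction of a net source that the predictor lets through.

Take $a$ at the center of an eddy and $b$ outside it. A local predictor that is balanced for every input assigns the same transport to any two balanced inputs that agree on $Q(a)$ and $Q(b)$. This is so whatever the speed or direction of the ring of current between the two windows (Q1).

## 4 Information bound at every noise level

In this section $\xi$ has independent standard normal entries and is independent of $(\omega,Z)$. The law of $(\omega,Z)$ is otherwise arbitrary, and $\omega$ need not be balanced. In the absence of covariates, this covers any Gaussian input whose covariance has smallest eigenvalue at least $\sigma^2$, as in the bandable classes of Su et al. (2026) and Sun et al. (2026).

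Let $w$ be the indicator of the deep cells, extended by zero to $\mathbb Z^2$. For $e=(x,x+\iota_1)$, define a balanced field $h_e$ by

$$h_{e,1}(y)=\tfrac12\{w(y_1,x_2-1)+w(y_1,x_2)\},\qquad h_{e,2}=0 .$$

For $e=(x,x+\iota_2)$, interchange the two coordinates. If $e$ is farther than $N$ from the boundary, then $h_e$ is a uniform unit current on $W(e)$. Define

$$\mathcal G(\Phi)=\frac1{2m\sigma}\sum_e\mathbb E\{\Phi_e\,\langle\xi,h_e\rangle\},\qquad \mathcal I=\frac1{2m\sigma^2}\sum_e\mathbb E\big[\mathbb E\{\langle\xi,h_e\rangle\mid\text{data in }W(e)\}^2\big]. \tag{4.1}$$

For smooth $\Phi$, Gaussian integration by parts identifies $\mathcal G(\Phi)$ as the average response of the output to adding the current $h_e$. The identity map has $\mathcal G=1$. The quantity $\mathcal I$ is the average Fisher information that a window carries about such a current. It is small when the natural variability of the flow hides a uniform shift.

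The best unpenalized local predictor is $\Phi^{\rm loc}_e=\mathbb E(Y_e\mid\text{data in }W(e))$. Put $P_N=N^2(N+1)(N+2)/24$.

**Theorem 2.** *Under the assumptions of this section, for every $\sigma>0$ and every $R$-local $\Phi$ with square-integrable output,*

$$\left\{\mathcal I\,\frac{\mathrm{MSE}(\Phi)-\mathrm{MSE}(\Phi^{\rm loc})}{2m}\right\}^{1/2}+\left\{P_N\,\frac{\mathrm{DIV}(\Phi)}{m\sigma^2}\right\}^{1/2}\ \ge\ |\mathcal G(\Phi^{\rm loc})| . \tag{4.2}$$

Whenever the best local predictor responds to a uniform current, no local predictor can be both nearly as accurate and nearly nondivergent (Q2). The next result shows that neither constant in (4.2) can be improved for any $R$, and that exact balance can cost all predictive skill.

**Proposition 1.** *Fix $R$ and suppose that there are no covariates. Let $\omega$ be spatially uniform with two independent standard normal components, and let $Y=c\,\omega$ with $c>0$.*

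*(a) For each $\theta\in[0,c]$ there are linear $R$-local predictors for which, as $n\to\infty$ and then $\sigma\to0$, the two terms on the left of (4.2) tend to $c-\theta$ and $\theta$, while the right side tends to $c$.*

*(b) For each $\sigma>0$, as $n\to\infty$,*

$$\frac{J(\sigma,0)}{2n^2}\to\frac{c^2\sigma^2}{N^2+\sigma^2},\qquad\frac{J(\sigma,\infty)}{2n^2}\to c^2 .$$

The second limit is the error of predicting zero, and it does not depend on $\sigma$.

## 5 Exact effect of the divergence penalty

### 5.1 General flows

We now let the perturbation in (2.1) be small. This regime is suggested by the study region of Su et al. (2026), where ageostrophic motion carries 2.55% of the kinetic energy. The grid, the window and the law of $(\omega,Z,Y,\xi)$ are held fixed.

**Assumption 1.** The field $\omega$ is balanced, and $(\omega,Z)$ has a continuous, strictly positive density on $\mathcal B\times\mathbb R^{qn^2}$. The field $\xi$ is centered Gaussian with nonsingular covariance, and is independent of $(\omega,Z,Y)$.

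In the Hilbert space of square-integrable random fields, let $\mathcal N$ be the closure of the fields $\nabla\varphi(\omega,Z)$ with $\varphi$ a bounded local potential. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and set

$$\omega^\perp=\omega-\Pi\omega,\qquad A=\mathbb E\|\omega^\perp\|^2,\qquad\theta_0=\mathbb E\langle Y,\omega^\perp\rangle/A,\qquad F_\theta=\Pi Y+\theta\,\omega^\perp. \tag{5.1}$$

The balanced field $\omega^\perp$ is the part of the surface current that no local stream function can reproduce. Put $\mathcal R_0=\mathbb E\|Y-F_{\theta_0}\|^2$. By Theorem 1, this is the least error that balance-preserving local predictors can achieve from the noiseless input. Finally, define

$$B=\min\big\{\mathbb E\|\delta K\xi\|^2:\ K\text{ a linear }R\text{-local map of fields that fixes every member of }\mathcal B\big\}. \tag{5.2}$$

The constant $B$ depends only on the grid, the window and the covariance of $\xi$.

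**Theorem 3.** *Under Assumption 1, $A>0$ and $B>0$. Let $\sigma\to0$ and $\lambda\to\infty$ along a sequence with $\lambda\sigma^2\to\mu\in[0,\infty]$, where $\lambda=\infty$ is allowed. Then*

$$J(\sigma,\lambda)\ \to\ J_\mu:=\mathcal R_0+\min_\theta\{A(\theta-\theta_0)^2+\mu B\theta^2\}=\mathcal R_0+\theta_0^2\,\frac{\mu AB}{A+\mu B}. \tag{5.3}$$

*If $\Phi$ runs through $R$-local predictors whose penalized risks tend to $J_\mu$, then*

$$\mathbb E\|\Phi(X,Z)-F_{\theta_\mu}\|^2\to0,\qquad\text{where}\quad\theta_\mu=\frac{A}{A+\mu B}\,\theta_0 . \tag{5.4}$$

*Moreover $\mathrm{MSE}(\Phi)\to\mathcal R_0+A(\theta_0-\theta_\mu)^2$ and, if $0<\mu<\infty$, $\mathrm{DIV}(\Phi)/\sigma^2\to B\theta_\mu^2$. For $\mu=\infty$ the formulas are read as $\theta_\infty=0$ and $J_\infty=\mathcal R_0+A\theta_0^2$.*

Equation (5.4) is the ridge shrinkage of Hoerl and Kennard (1970) for the single regressor $\omega^\perp$. Everything else that the network can learn, namely $\Pi Y$, is unaffected by $\mu$. Although the flow may be non-Gaussian, nonlinearity gives no advantage in suppressing divergence, since the constant $B$ is that of a linear filter.

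For $0<\mu<\infty$, the limiting error and divergence satisfy

$$\left(\frac{\mathrm{MSE}-\mathcal R_0}{A}\right)^{1/2}+\left(\frac{\mathrm{DIV}}{\sigma^2B}\right)^{1/2}=|\theta_0| .$$

The predicted energy is $\mathbb E\|F_{\theta_\mu}\|^2=\mathbb E\|\Pi Y\|^2+A\theta_\mu^2$. Thus, when $\theta_0\ne0$, the error increases strictly with $\mu$ and the energy decreases strictly. All of the lost energy belongs to the balanced flow.

### 5.2 Gaussian flows with bandable covariance

To evaluate the constants, let $\kappa$ be the function on $\mathbb Z^2$ that vanishes outside $[-R,R]^2$ and solves

$$4\kappa(x)-\sum_{|y-x|=1}\kappa(y)=1\quad\text{for }x\in[-R,R]^2 .$$

Then $T_N=\sum_x\kappa(x)$ is the discrete torsional rigidity of the window; see Pólya and Szegő (1951) for the continuous notion. As $N\to\infty$,

$$\frac{T_N}{N^4}\to\frac{64}{\pi^6}\sum_{j,k\ \mathrm{odd}}\frac1{j^2k^2(j^2+k^2)}\approx0.0351, \tag{5.5}$$

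where the sum is over positive integers.

**Assumption 2.** The fields $\omega=\nabla\Psi$, $Y=\nabla\Psi'$ and $Z$ are restrictions to $\mathcal D$ of fields on $\mathbb Z^2$. The triple $(\Psi,Z,\Psi')$ is centered, stationary and Gaussian, with covariance function $C$ satisfying $\sum_x|x|^2\|C(x)\|<\infty$. The spectral density $S(k)$ of $V=(\Psi,Z)$ is positive definite for every $k$. The field $\xi$ is independent of this triple and has independent standard normal entries.

This is a stationary grid version of the Gaussian model in Proposition 1 of Su et al. (2026). The moment condition holds if the covariances of the stream functions and covariates are bandable with exponent $\alpha>2$.

We normalize spectral densities so that $S(0)$ is the sum of the covariances. Let $S'$ be the cross-spectrum of $\Psi'$ with $V$, and put

$$s_0=1/\{S(0)^{-1}\}_{11},\qquad\tau=\{S'(0)S(0)^{-1}\}_1,\qquad\mathcal R_*=\mathbb E\|Y-\mathbb E(Y\mid\omega,Z)\|^2 .$$

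Here $s_0$ is the long-wave variance of $\Psi$ given the covariates, and $\tau$ is the long-wave regression coefficient of $\Psi'$ on $\Psi$. The quantity $\mathcal R_*$ is the noiseless Bayes risk without any locality restriction. We write $a_{n,R}\rightsquigarrow a$ for $\lim_{R\to\infty}\limsup_{n\to\infty}|a_{n,R}-a|=0$.

**Theorem 4.** *Assumption 2 implies Assumption 1, and*

$$\frac{T_NA}{n^2}\rightsquigarrow s_0,\qquad\frac{T_NB}{n^2}\rightsquigarrow1,\qquad\theta_0\rightsquigarrow\tau,\qquad\frac{T_N(\mathcal R_0-\mathcal R_*)}{n^2}\rightsquigarrow0 .$$

*Consequently, for each fixed $\mu\in[0,\infty]$,*

$$\theta_\mu\rightsquigarrow\frac{s_0}{s_0+\mu}\,\tau,\qquad\frac{T_N(J_\mu-\mathcal R_*)}{n^2}\rightsquigarrow\tau^2\,\frac{s_0\,\mu}{s_0+\mu}. \tag{5.6}$$

Suppose that $\tau\neq0$. When $\mu=0$, locality costs $o(N^{-4})$ per site. When $\mu>0$, it costs a positive multiple of $N^{-4}$, however fast the covariances decay. Exact balance costs about $28.5\,\tau^2s_0N^{-4}$ per site. A wider window reduces the error, but it does not restore the gain, whose shrinkage factor tends to $s_0/(s_0+\mu)$ (Q3).

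## 6 Discussion

A local predictor cannot remove a net source without removing the same fraction of the current through the middle of a long section. Theorem 3 turns this fact into an exact description of the divergence penalty under small perturbations. It gives a mechanism, independent of sample size and optimization, by which the penalty raises the error and weakens the balanced flow.

The results suggest two ways to avoid this cost. One is to ask only that balance be preserved. By Theorem 1, the form $\theta X+\nabla\varphi$, a scalar skip connection plus a stream-function output, then represents every admissible map on balanced inputs. The other is to train without the penalty and apply one global projection afterwards, as analyzed by Kim (2026). For a balanced target, that step cannot increase the error.

Several limitations should be noted. Our results concern population risk on a staggered grid with Gaussian perturbations. The lower bounds apply to every local CNN, but the predictors that attain them may need position-dependent weights. We have not reanalyzed the eddy data, so we do not claim that this mechanism accounts for the size of the effect reported by Su et al. (2026). Finally, Theorem 3 proves a loss of energy and gain, and does not assert that every norm of the vorticity decreases. One case is immediate: if $\varphi$ in (3.1) is a shift-invariant linear function of $\omega$, then a solid-body rotation gives a constant $\nabla\varphi$ away from the boundary, so its vorticity is multiplied by exactly $\theta$.

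## Supplementary Material

### S1 Proof of Theorem 1

The "if" direction of (a) is clear. For the converse, regard $F_e=\Phi_e(\nabla\Psi,Z)$ as a function of the site variables $z_y=(\Psi(y),Z(y))$, which range over a product space.

We treat the two versions together. In the second version, every equality holds almost everywhere, and "depends only on $\mathcal S$" means "equals almost everywhere a Borel function of $(z_y)_{y\in\mathcal S}$". In both versions, a function that depends only on $\mathcal S$ and only on $\mathcal S'$ depends only on $\mathcal S\cap\mathcal S'$. In the second version this is Fubini's theorem.

*Step 1: transports depend only on the end windows.* Since $F$ is balanced, its signed sum $I_{ab}$ along a path from $a$ to $b$ does not depend on the path. Let $y\notin Q(a)\cup Q(b)$, so that $a,b\notin Q(y)$. Because $n>N$, some full row and some full column of $\mathcal D$ avoid $Q(y)$, and every site outside $Q(y)$ lies on such a row or column. Hence some path from $a$ to $b$ avoids $Q(y)$. No edge of this path has $y$ in its window, so $I_{ab}$ does not depend on $z_y$. It follows that $I_{ab}$ depends only on $Q(a)\cup Q(b)$.

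*Step 2: construction of a potential.* Let $a,b,c$ be three corners of $\mathcal D$. The sets $Q(a),Q(b),Q(c)$ are pairwise disjoint, since $n>N$. In the identity $I_{ab}=I_{cb}-I_{ca}$, freeze the variables in $Q(c)$ at one value. Any value works in the first version, and almost any value in the second. This gives $I_{ab}=g_b-g_a$, where $g_a$ depends only on $Q(a)$ and $g_b$ only on $Q(b)$. Define

$$p_x=g_a+I_{ax}=g_b+I_{bx}.$$

The first expression depends only on $Q(a)\cup Q(x)$, and the second only on $Q(b)\cup Q(x)$. Therefore $p_x$ depends only on $Q(x)$, and $F=\nabla p$.

*Step 3: the gain.* Adding a constant $s$ to $\Psi$ leaves $F$ unchanged. So $p_x(\Psi+s,Z)-p_x(\Psi,Z)$ is the same function for every $x$. It depends only on $Q(a)\cap Q(b)=\emptyset$, and is therefore a constant $\chi(s)$.

The function $\chi$ is additive. It is also measurable, because $\arctan\chi(s)$ is the integral of the jointly Borel function $\arctan\{p_a(\Psi+s,Z)-p_a(\Psi,Z)\}$ against a standard Gaussian measure. Hence $\chi(s)=\theta s$ for some $\theta$.

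Now $\varphi_x=p_x-\theta\Psi(x)$ depends only on $Q(x)$ and is unchanged when a constant is added to $\Psi$. It is thus a function of $\nabla\Psi$ and $Z$ in $Q(x)$, by Fubini's theorem in the second version. This proves (3.1).

*Uniqueness.* Two different gains would give $\Psi(b)-\Psi(a)=\tilde\varphi_b-\tilde\varphi_a$ for a local potential $\tilde\varphi$. Adding one to $\Psi$ on $Q(b)$ changes the left side and not the right, which is a contradiction.

*Part (b).* The sum of $\delta\Phi$ over all cells is the signed sum of $\Phi_e$ around the boundary. For a boundary edge $e=(x,x')$, the field $X$ is balanced on $W(e)$, so it agrees there with a member of $\mathcal B$. By locality and (3.1),

$$\Phi_e(X,Z)=\theta X_e+\varphi_{x'}(X,Z)-\varphi_x(X,Z).$$

The potentials cancel around the boundary, which gives (3.2). For the last claim, take $X$ whose divergence is the indicator of one deep cell. Such a field exists because $\delta$ is surjective. ∎

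### S2 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Orthogonality gives $\mathrm{MSE}(\Phi)-\mathrm{MSE}(\Phi^{\rm loc})=\mathbb E\|\Phi-\Phi^{\rm loc}\|^2$. In the definition of $\mathcal G$ we may replace $\langle\xi,h_e\rangle$ by its conditional expectation given the data in $W(e)$. By the Cauchy–Schwarz inequality, the first term of (4.2) is then at least $|\mathcal G(\Phi)-\mathcal G(\Phi^{\rm loc})|$. It remains to show that the second term is at least $|\mathcal G(\Phi)|$.

For each $f\in\mathbb Z^2$, define a field $\gamma_f$ by

$$\gamma_{f,1}(y)=\frac12\Big\{\sum_{s<y_2}w(y_1,s)-\sum_{s<f_2}w(y_1,s)-\frac12w(y_1,f_2)\Big\},$$

$$\gamma_{f,2}(y)=-\frac12\Big\{\sum_{s<y_1}w(s,y_2)-\sum_{s<f_1}w(s,y_2)-\frac12w(f_1,y_2)\Big\}.$$

Subtraction gives

$$\gamma_{x-\iota_2}-\gamma_x=\tfrac12h_{(x,x+\iota_1)},\qquad\gamma_x-\gamma_{x-\iota_1}=\tfrac12h_{(x,x+\iota_2)}.$$

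The signs on the left are those with which each edge enters $\delta$ in its two adjacent cells. If $e$ is a boundary edge and $f$ is its adjacent cell outside the grid, then $\gamma_f$ vanishes on $W(e)$, since its values there involve no deep cell. Also, the entries of $\xi$ outside $W(e)$ are centered and independent of $\Phi_e$. Summation by parts therefore yields

$$\sum_f\mathbb E\{(\delta\Phi)(f)\,\langle\xi,\gamma_f\rangle\}=\frac12\sum_e\mathbb E\{\Phi_e\langle\xi,h_e\rangle\}=m\sigma\,\mathcal G(\Phi), \tag{S2.1}$$

where $f$ runs over the cells of the grid.

The value $(\delta\Phi)(f)$ depends only on the data in $(f+[-R,R+1]^2)\cap\mathcal D$. So in (S2.1) we may replace $\gamma_f$ by its restriction $\tilde\gamma_f$ to that rectangle.

For a fixed offset $d$, the function $f\mapsto\gamma_{f,1}(f+d)$ is a linear combination of translates of $w$. The absolute values of the coefficients sum to $|d_2-\frac12|/2$, so the squared $\ell^2$ norm of this function is at most $m(d_2-\frac12)^2/4$. The second component is similar. Hence

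$$\sum_f\|\tilde\gamma_f\|^2\le2\cdot\frac m4\cdot N\sum_{d_2=-R}^{R+1}\Big(d_2-\frac12\Big)^2=mP_N .$$

Applying the Cauchy–Schwarz inequality to (S2.1) gives $m\sigma|\mathcal G(\Phi)|\le\{mP_N\,\mathrm{DIV}(\Phi)\}^{1/2}$, as required. ∎

**Proof of Proposition 1.** For fixed $R$ and $\sigma$, edges and cells near the boundary contribute $O(n)$ to every sum, so it suffices to compute away from the boundary.

Let $\bar X_e$ be the mean of the $N^2$ inputs in $W(e)$ that are parallel to $e$, and put $\rho=1+\sigma^2/N^2$. Then $\operatorname{Var}\bar X_e=\rho$ and $\Phi^{\rm loc}_e=c\bar X_e/\rho$. As $n\to\infty$,

$$\mathcal I\to1/\rho,\qquad\mathcal G(\Phi^{\rm loc})\to c/\rho,\qquad\mathrm{MSE}(\Phi^{\rm loc})/(2n^2)\to c^2(1-1/\rho).$$

The last limit is the first claim of (b). If $\mathrm{DIV}(\Phi)=0$, then (4.2) adds at least $c^2/\rho+o(1)$ to the error per edge. The total is $c^2$, which the zero predictor attains. This proves (b).

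For (a), let $\pi(y)=\{(R+1)^2-y_2^2\}/(4P_N)$ on $[-R,R]^2$, and let $\pi=0$ elsewhere. Direct summation gives

$$\sum_y\pi(y)=1,\qquad\sum_y\{\pi(y+\iota_2)-\pi(y)\}^2=\frac1{2P_N}.$$

Set $\Phi_1(x)=\theta\sum_y\pi(y)X_1(x+y)$, and define $\Phi_2$ with the coordinates interchanged. Set the output to zero where the window is cut by the boundary.

The mean squared divergence per interior cell is $\theta^2\sigma^2/P_N$. The excess error per interior edge is

$$(\theta-c/\rho)^2\rho+\theta^2\sigma^2\sum_{y\in[-R,R]^2}\{\pi(y)-N^{-2}\}^2 .$$

Substitute these values in (4.2) and let $\sigma\to0$. ∎

### S3 Proof of Theorem 3

Let $\varrho$ be the density of $(\omega,Z)$ on $\mathcal V=\mathcal B\times\mathbb R^{qn^2}$. The minimum in (5.2) is attained, because it is the minimum of a nonnegative quadratic function on a nonempty affine space. Let $K$ be a minimizer. It preserves balance with gain one, so $\delta K\ne0$ by Theorem 1(b). Since $\xi$ has nonsingular covariance, $B>0$.

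Put $\zeta=\delta^*\delta K\xi$. For each edge $e$, let $c_e$ be the field $\mathbb E(\zeta_e\,\xi)$.

**Lemma S1.** *The following hold.*

*(i) The field $c_e$ is balanced on $W(e)$.*

*(ii) $\sum_ec_e(e)=B$.*

*(iii) For each site $x$, $\sum_e\nabla(e,x)\,c_e=0$, where $\nabla(e,x)$ are the matrix entries of $\nabla$.*

*Proof.* For a cell $g\subset W(e)$, we may add any multiple of $(\delta X)(g)$ to $(KX)_e$ without leaving the class in (5.2). The first-order condition is $\mathbb E\{\zeta_e(\delta\xi)(g)\}=0$, which is (i).

The identity map also belongs to the class, so $\mathbb E\langle\delta K\xi,\delta(I-K)\xi\rangle=0$. Hence $\mathbb E\langle\zeta,\xi\rangle=B$, which is (ii). Finally, $\nabla^*\zeta=0$ gives (iii). ∎

By (i), we can choose $\eta_e\in\mathcal B$ equal to $c_e$ on $W(e)$. Let $\varrho_0$ be a smooth, compactly supported function on $\mathcal V$ with $0\le\varrho_0\le\varrho$. Since $\varrho$ is continuous and positive, $\int\varrho_0$ can be made arbitrarily close to one. Define

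$$L(F)=-\sum_e\mathbb E\Big\{F_e\,\frac{\partial_{\eta_e}\varrho_0}{\varrho}(\omega,Z)\Big\},$$

where $\partial_{\eta}$ is the directional derivative in $\omega$. The multipliers are bounded, so $L$ is a continuous linear functional on square-integrable random fields. It does not depend on $\sigma$.

The next lemma is the key step. The same functional measures the gain and is controlled by the divergence.

**Lemma S2.** *(a) If $F\in\theta\omega+\mathcal N$, then $L(F)=\theta B\int\varrho_0$.*

*(b) If $\Phi$ is $R$-local with square-integrable output, then $|L(\Phi(X,Z))|\le\{B\,\mathrm{DIV}(\Phi)\}^{1/2}/\sigma$.*

*Proof.* (a) Integration by parts and Lemma S1(ii) give $L(\omega)=\sum_e\eta_e(e)\int\varrho_0=B\int\varrho_0$. For a bounded local potential,

$$L(\nabla\varphi)=-\sum_x\int\varphi_x\,\partial_{v_x}\varrho_0,\qquad v_x=\sum_e\nabla(e,x)\,\eta_e\in\mathcal B .$$

Every edge at $x$ has $Q(x)\subset W(e)$. By Lemma S1(iii), $v_x$ therefore vanishes on the edges of $Q(x)$. Hence $\varphi_x$ is constant along lines in the direction $v_x$, and each integral is zero. By continuity, $L$ vanishes on $\mathcal N$.

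(b) Tilting the law of $\xi$ by $\exp(s\zeta_e-\frac12s^2\operatorname{Var}\zeta_e)$ shifts its mean to $sc_e$. As $\Phi_e$ sees only $W(e)$, this has the same effect on $\Phi_e$ as shifting $\omega$ by $s\sigma\eta_e$. A change of variables in $\mathcal V$ then gives

$$\mathbb E\Big\{\Phi_e(X,Z)\,\frac{\varrho_0(\omega,Z)}{\varrho(\omega,Z)}\,\exp\big(s\zeta_e-\tfrac12s^2\operatorname{Var}\zeta_e\big)\Big\}=\mathbb E\Big\{\Phi_e(X,Z)\,\frac{\varrho_0(\omega-s\sigma\eta_e,Z)}{\varrho(\omega,Z)}\Big\}.$$

Both multipliers of $\Phi_e$ are differentiable in mean square at $s=0$. Differentiating and summing over $e$, we obtain

$$\sigma L(\Phi(X,Z))=\mathbb E\{(\varrho_0/\varrho)\,\langle\Phi,\zeta\rangle\}=\mathbb E\{(\varrho_0/\varrho)\,\langle\delta\Phi,\delta K\xi\rangle\}.$$

The claim follows from the Cauchy–Schwarz inequality and $0\le\varrho_0/\varrho\le1$. ∎

Lemma S2(a) shows that $\omega\notin\mathcal N$, so $A>0$. By orthogonality, every $F\in\theta\omega+\mathcal N$ satisfies

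$$\mathbb E\|Y-F\|^2=\mathcal R_0+A(\theta-\theta_0)^2+\mathbb E\|F-F_\theta\|^2 . \tag{S3.1}$$

When $\mu=\infty$, we read $\mu B\theta^2$ as zero for $\theta=0$ and as infinity otherwise.

**Upper bound.** Put $\theta=\theta_\mu$ and let $\epsilon>0$. Bounded continuous functions are dense in $L^2$ of any Borel probability measure on a Euclidean space. So there is a bounded continuous local potential $\varphi$ with

$$\mathbb E\|\theta\omega+\nabla\varphi(\omega,Z)-F_\theta\|^2<\epsilon .$$

Consider the $R$-local predictor

$$\Phi(X,Z)=\theta KX+\nabla\varphi(X,Z).$$

As $\sigma\to0$, its output tends to $\theta\omega+\nabla\varphi(\omega,Z)$ in mean square. Its divergence is $\theta\sigma\,\delta K\xi$, so $\mathrm{DIV}(\Phi)=\sigma^2B\theta^2$. By (S3.1), $\limsup J(\sigma,\lambda)\le J_\mu+\epsilon$.

**Lower bound.** Take any sequence of $R$-local predictors with bounded penalized risk. Put $\bar F=\mathbb E\{\Phi(X,Z)\mid\omega,Z\}$. Since $\xi$ is independent of $(\omega,Z,Y)$, the entry $\bar F_e$ is a function of $(\omega,Z)$ in $W(e)$, and

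$$\mathrm{MSE}(\Phi)=\mathbb E\|Y-\bar F\|^2+\mathbb E\|\Phi-\bar F\|^2 . \tag{S3.2}$$

Every subsequence has a further subsequence along which $\bar F$ converges weakly to some $F$. Each $F_e$ is again a function of $(\omega,Z)$ in $W(e)$, because such functions form a closed subspace. Since $\lambda\to\infty$, we have $\mathbb E\|\delta\bar F\|^2\le\mathrm{DIV}(\Phi)\to0$, and hence $\delta F=0$ almost surely.

The density $\varrho$ is positive, so the almost-everywhere version of Theorem 1 gives $F=\theta\omega+\nabla\varphi$. Truncate every $\varphi_x$ to a common interval $[-M,M]$. This does not increase any $|(\nabla\varphi)_e|$, and dominated convergence as $M\to\infty$ shows that $\nabla\varphi\in\mathcal N$.

Now $L(\Phi(X,Z))=L(\bar F)\to L(F)$. Lemma S2 therefore gives

$$B\theta^2\Big(\int\varrho_0\Big)^2\le\liminf\mathrm{DIV}(\Phi)/\sigma^2 .$$

Letting $\int\varrho_0\to1$, we find $\liminf\lambda\,\mathrm{DIV}(\Phi)\ge\mu B\theta^2$. Weak lower semicontinuity of the norm, (S3.1) and (S3.2) then yield

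$$\liminf\{\mathrm{MSE}(\Phi)+\lambda\,\mathrm{DIV}(\Phi)\}\ge\mathcal R_0+A(\theta-\theta_0)^2+\mu B\theta^2+\mathbb E\|F-F_\theta\|^2\ge J_\mu . \tag{S3.3}$$

Together with the upper bound, this proves (5.3).

**Convergence of the predictors.** Suppose that the penalized risks tend to $J_\mu$. Equality in (S3.3) forces $\theta=\theta_\mu$ and $F=F_{\theta_\mu}$. It also gives

$$\limsup\mathrm{MSE}(\Phi)\le J_\mu-\mu B\theta_\mu^2=\mathbb E\|Y-F\|^2 .$$

By (S3.2) and weak lower semicontinuity, $\mathbb E\|Y-\bar F\|^2\to\mathbb E\|Y-F\|^2$ and $\mathbb E\|\Phi-\bar F\|^2\to0$. Weak convergence together with convergence of norms implies strong convergence. The limit is the same along every subsequence, so (5.4) holds. The limit of $\mathrm{MSE}(\Phi)$ follows, and that of $\mathrm{DIV}(\Phi)/\sigma^2$ follows by subtraction. ∎

### S4 Proof of Theorem 4

Since $S$ is positive definite, the restriction of $V$ to $\mathcal D$ is a nondegenerate Gaussian vector. Hence Assumption 1 holds. Below, $O_R(n)$ denotes a term bounded by $n$ times a constant that does not depend on $n$.

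**The torsion function.** For a finitely supported function $b$ on $\mathbb Z^2$, let $\mathcal E(b)$ be the sum of its squared differences over nearest-neighbor pairs. Summation by parts gives $\mathcal E(\kappa)=T_N$. The discrete sine expansion gives

$$T_N=\frac1{(N+1)^2}\sum_{\substack{1\le j,k\le N\\ j,k\ \rm odd}}\frac{\cot^2a_j\,\cot^2a_k}{\sin^2a_j+\sin^2a_k},\qquad a_j=\frac{j\pi}{2(N+1)},$$

and (5.5) follows by dominated convergence.

Let $D(k)=\sum_{j=1}^2|1-\exp(\mathrm ik_j)|^2$. By Parseval's identity,

$$\nu(dk)=\frac{D(k)\,|\hat\kappa(k)|^2}{(2\pi)^2\,T_N}\,dk$$

is a probability measure on $[-\pi,\pi]^2$.

The maximum principle gives $0\le\kappa(x)\le\{(R+1)^2-x_1^2\}/2$ on $[-R,R]^2$, and likewise with $x_2$. So $\kappa\le N/2$ on the outermost layer of this box. The discrete Laplacian of $\kappa$ thus has absolute value one at $N^2$ sites and at most $N/2$ at $4N$ further sites, and it vanishes elsewhere. Therefore

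$$\int D\,d\nu\le(N^2+N^3)/T_N\to0,$$

and $\nu$ converges weakly to the point mass at $k=0$.

**The constant $B$.** Let $K$ belong to the class in (5.2). Row $e$ of $K-I$ is supported in $W(e)$ and annihilates every field that is balanced there. Hence $K=I+M\delta$, where $M(e,g)=0$ unless the cell $g$ lies in $W(e)$. Conversely, every such $M$ gives an admissible $K$.

We have $\delta K=\beta\delta$ with $\beta=I+\delta M$. Here $\beta(f,g)=0$ unless $|f-g|_\infty\le R$. For deep $g$, the column $M(\cdot,g)$ vanishes on boundary edges, so $\sum_f\beta(f,g)=1$. Extending each row of $\beta$ by zero to $\mathbb Z^2$, we obtain

$$\mathbb E\|\delta K\xi\|^2=\sum_f\mathcal E(\beta(f,\cdot)).$$

If $b$ is supported in $f+[-R,R]^2$, then summing $|b|$ by parts against $\kappa(\cdot-f)$ gives

$$\sum_g|b(g)|\le\{T_N\,\mathcal E(|b|)\}^{1/2}\le\{T_N\,\mathcal E(b)\}^{1/2}.$$

For the minimizer $K$, it follows that $m\le\sum_{f,g}|\beta(f,g)|\le(n^2T_NB)^{1/2}$.

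For the reverse bound, let $g$ be deep. Every edge that separates two cells of the block $g+[-R,R]^2$ has $g$ in its window. The block is connected, so any function on it with sum zero is the divergence of a field supported on those edges. We can therefore choose $M(\cdot,g)$ so that $\beta(\cdot,g)=\kappa(\cdot-g)/T_N$. For the other cells, put $M(\cdot,g)=0$. All but $O_R(n)$ rows of $\beta$ then have energy $1/T_N$, and the remaining rows have energy bounded in terms of $R$. Thus

$$\frac{m^2}{n^2T_N}\le B\le\frac{n^2}{T_N}+O_R(n),$$

which gives $T_NB/n^2\rightsquigarrow1$.

**The constant $A$.** Project orthogonally onto the closed linear span of the Gaussian variables $V(y)$. This projection fixes $\omega$. It maps a square-integrable function of the data in $Q(x)$ to a linear function of the same data. So $A$ is the minimum of $\mathbb E\|\nabla\psi\|^2$ over

$$\psi_x=\sum_{y\in Q(x)}p_x(y)^{\top}V(y),\qquad\sum_yp_x(y)_1=1,$$

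where $\psi_x$ stands for $\Psi(x)-\varphi_x$.

For an upper bound, let $\ell$ be the first column of $S(0)^{-1}$ multiplied by $s_0$. Then $\ell_1=1$ and $\ell^\top S(0)\ell=s_0$. Take $p_x(y)=\kappa(x-y)\ell/T_N$ where $Q(x)$ is a full box, and $\psi_x=\Psi(x)$ elsewhere. This gives

$$A\le\frac{n^2}{T_N}\int\ell^\top S\,\ell\,d\nu+O_R(n). \tag{S4.1}$$

For a lower bound, let $\kappa_y$ be the function on $\mathcal D$ that vanishes outside $Q(y)$ and solves $\nabla^*\nabla\kappa_y=1$ on $Q(y)$. It exists because $Q(y)\ne\mathcal D$. It is bounded in terms of $R$, and it equals $\kappa(\cdot-y)$ when $y$ is farther than $R$ from the boundary.

For $e=(x,x')$, put $r_e(y)=\kappa_y(x')-\kappa_y(x)$ and $q_e(y)=p_{x'}(y)-p_x(y)$. The function $x\mapsto p_x(y)$ is supported in $Q(y)$, so summation by parts gives

$$\sum_e\sum_yr_e(y)\,q_e(y)_1=\sum_y\sum_xp_x(y)_1=n^2 .$$

For each edge, Parseval's identity and the Cauchy–Schwarz inequality in the metric $S(k)$ give

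$$\Big|\sum_yr_e(y)\,q_e(y)_1\Big|^2\le\mathbb E(\nabla\psi)_e^2\,\int(S^{-1})_{11}\,|\hat r_e|^2\,\frac{dk}{(2\pi)^2}.$$

Away from the boundary, the last integrals for one horizontal and one vertical edge sum to $T_N\int(S^{-1})_{11}\,d\nu$. A second application of the Cauchy–Schwarz inequality, now over edges, yields

$$n^4\le A\Big\{n^2T_N\int(S^{-1})_{11}\,d\nu+O_R(n)\Big\}. \tag{S4.2}$$

The integrands in (S4.1) and (S4.2) are continuous, and $\nu$ concentrates at zero. Hence $T_NA/n^2\rightsquigarrow s_0$.

**The quantities $\theta_0$ and $\mathcal R_0$.** The transfer function $S'S^{-1}$ is twice continuously differentiable. Therefore

$$\mathbb E\{\Psi'(x)\mid V\text{ on }\mathbb Z^2\}=\sum_yb_y^\top V(x+y),\qquad\sum_y|y|^4|b_y|^2<\infty .$$

In particular, the coefficients $b_y$ are absolutely summable, and $\tau_R=\sum_{|y|_\infty\le R}(b_y)_1$ tends to $\tau$.

Let $\tilde Y=\mathbb E(Y\mid V\text{ on }\mathbb Z^2)$. Let $G$ be the gradient of the function that equals $\sum_{|y|_\infty\le R}b_y^\top V(x+y)$ where $Q(x)$ is a full box, and $\tau_R\Psi(x)$ elsewhere. Then $G\in\tau_R\,\omega+\mathcal N$. Since $S$ is bounded,

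$$\mathbb E\|\tilde Y-G\|^2\le C_1n^2\sum_{|y|_\infty>R}|b_y|^2+O_R(n)$$

for a constant $C_1$. The sum on the right is $o(N^{-4})$.

The field $F_{\theta_0}$ is the orthogonal projection of $Y$ onto $\mathbb R\omega+\mathcal N$, and hence also that of $\tilde Y$. Moreover, $\mathbb E\|Y-\tilde Y\|^2\le\mathcal R_*\le\mathcal R_0$. It follows that

$$0\le\mathcal R_0-\mathcal R_*\le\mathbb E\|\tilde Y-F_{\theta_0}\|^2\le\mathbb E\|\tilde Y-G\|^2,$$

$$A(\theta_0-\tau_R)^2\le\mathbb E\|F_{\theta_0}-G\|^2\le\mathbb E\|\tilde Y-G\|^2 .$$

Together with (5.5) and the limit for $A$, these bounds give $T_N(\mathcal R_0-\mathcal R_*)/n^2\rightsquigarrow0$ and $\theta_0\rightsquigarrow\tau$. Substitution in (5.3) and (5.4) proves (5.6). ∎
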